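\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\muc}{m^{\mathrm{uc}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{The sample complexity of graph convolutional networks is governed by the bulk edge of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

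\begin{abstract}
Generalization bounds for graph convolutional networks (GCNs) usually grow with the largest eigenvalue of the graph filter. We show that the number of labels actually needed is governed by a different quantity. For every bounded-degree graph sequence with a nonnegative local filter, ReLU GCNs of depth $L$, arbitrary width and large weight norm $R$ have minimax sample complexity $\Theta(R^2\rho^{2L}/\eps^2)$. Here $\rho$ is the edge of the bulk of the spectrum, and the constants are absolute. On every finite connected graph, an upper bound holds for all $R$ with the second eigenvalue in place of $\rho$. Uniform convergence cannot explain these rates. On $q$-regular expanders with sum aggregation the sample complexity scales as $q^{L}$ and the Rademacher bound as $q^{2L}$, while uniform convergence needs $q^{2L-1}$ labels in the worst case, up to an arbitrarily small power of $q$. The last lower bound comes from a network that stores a data structure for polynomial evaluation in its first layer.
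\end{abstract}

\section{Introduction}
Graph convolutional networks \citep{KW17} are a standard tool for predicting the labels of all nodes of a graph from the labels of a few. The basic statistical question is how many labels they need, and how this number depends on the graph.

For feedforward networks, the Rademacher complexity is controlled by the product of the Frobenius norms of the weights, whatever the width \citep{NTS15,GRS18}. Bounds for GCNs multiply such a term by a norm of the filter for each layer. The stability bounds of \citet{VZ19} and \citet{Yang24} use the largest absolute eigenvalue. Row sums appear in the transductive bounds of \citet{Esser21} and \citet{TL23}, and in the covering numbers of \citet{Chen26}. \citet{Mart26} bound the Gaussian complexity over all $n$ nodes. They pay the maximal spectral amplification in each layer after the first, and a factor of at least $n/m$ to pass to $m$ labels.

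Our starting point is the work of \citet{Lv21}. It bounds the Rademacher complexity of a GCN with one hidden layer on a regular graph in terms of the degree and the largest eigenvalue, and applies the bound to Erd\H os--R\'enyi and regular graphs. It also gives a lower bound as evidence of optimality, and asks about deeper networks and heterogeneous graphs. That lower bound assigns the same feature to every node. The resulting class has large outputs, but it is one-dimensional, so under a bounded loss it is easy to learn. The role of the largest eigenvalue in the \emph{sample complexity} was therefore left undecided.

There is a reason to expect a smaller quantity. \citet{OS20a} showed that the distance of a ReLU GCN from the top eigenspace is controlled by the second eigenvalue, an effect known as over-smoothing. This bounds the radius of the class around that eigenspace, but not its capacity. \citet{OS20b} obtained complexity bounds that do benefit from smoothing, for models in which all aggregation is linear and precedes the nonlinearity. We are not aware of matching bounds on the sample complexity of norm-bounded networks that alternate the two.

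{\bf Contributions.} We determine the minimax sample complexity of such networks on every bounded-degree graph sequence, regular or not, in the limit of large weight norm (equivalently, small margin). The bounds match up to absolute constants, at every depth. The answer depends on the graph only through the edge of the bulk of the spectrum (Theorem~\ref{thm:bulk}). We also give bounds for finite graphs and all weight norms, which at each fixed depth settle both examples of \citet{Lv21} (Theorem~\ref{thm:finite}). Finally, we show that uniform convergence gains from the spectral gap in the first layer and, on some expanders, in no other layer (Theorem~\ref{thm:uc}).

Our learner uses the unlabeled graph, in the tradition of learning under a known distribution \citep{BI91}. It is an instance of the chained mean estimator of \citet{BM25}. Failures of uniform convergence are known in other settings \citep{NK19}. Ours is built from the data structure of \citet{KU11}.

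Section 2 sets up the problem, Section 3 states the results and Section 4 proves them. Section 5 treats the usual filters and graph models, and Section 6 lists what remains open.

\section{Problem Formulation}
Consider an undirected graph on the nodes $V=\{1,\dots,n\}$, with adjacency matrix $A$. A filter is a symmetric $n\times n$ matrix $G$, for example $A+I$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the \emph{absolute values} of its eigenvalues. The feature matrix $X$ has one row $x_v$ for each node and any number of columns.

Let $\sigma(t)=\max(t,0)$. A GCN of depth $L\ge2$ computes
$$
H_0=X,\qquad H_j=\sigma(GH_{j-1}W_j)\quad(1\le j<L),\qquad f=GH_{L-1}W_L\in\R^n,
$$
where $W_L$ has one column. Let $\cF_R$ be the set of all outputs $f$, over all widths, with $\prod_j\|W_j\|_F\le R$. The model of \citet{Lv21} is the case $L=2$, since an activation at the output can be absorbed in the loss.

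Each node carries an unknown distribution on a finite label set. The sample consists of $m$ independent pairs $(v_i,y_i)$, where $v_i$ is uniform on $V$ and $y_i$ is drawn from the distribution at $v_i$. For a loss $\ell$, the risk and the empirical risk are
$$
\cE(f)=\E\,\ell(y,f_v),\qquad \cE_m(f)=\frac1m\sum_{i=1}^m\ell(y_i,f_{v_i}).
$$
A learner knows $G$, $X$, $R$ and $\ell$, and maps the sample to a prediction $\hat f\in\R^n$.

The \emph{sample complexity} $m^*(G,R,\eps)$ is the least $m$ such that, for all admissible $X$ and $\ell$ (see Section 3), some learner satisfies
$$
\E\,\cE(\hat f)\le\inf_{f\in\cF_R}\cE(f)+\eps
$$
for all label distributions. The \emph{uniform convergence complexity} $\muc(G,R,\eps)$ is the least $m$ such that $\E\sup_{f\in\cF_R}|\cE(f)-\cE_m(f)|\le\eps$ for all admissible $X$ and $\ell$ and all label distributions.

We write $[t]_a$ for $t$ clipped to $[-a,a]$, and $[t]=[t]_1$. Clipping acts coordinatewise on vectors, and $a$ may be a vector. The letters $c$ and $C$ denote positive absolute constants, and always $0<\eps\le1$.

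\section{Main Results}
We work under the following assumptions. The first two define admissibility.
\begin{enumerate}[(1)]
\item The features satisfy $\frac1n\sum_v\|x_v\|_2^2\le1$.
\item The loss takes values in $[0,2]$, is $1$-Lipschitz in the prediction, and satisfies $\ell(y,t)=\ell(y,[t])$.
\item The filter is symmetric and has nonnegative entries.
\end{enumerate}
The main example of (2) is the ramp loss $1-y[t]$ for $y=\pm1$, under which guessing has risk $1$. Features of size $B$ and a margin $\gamma$ amount to replacing $R$ by $RB/\gamma$.

Call a sequence of $n\times n$ filters $G_n$, with $n\to\infty$, \emph{local} if there are $\Delta,\beta\ge1$ such that every row has at most $\Delta$ nonzero entries and has sum in $[1/\beta,\beta]$. On graphs of bounded degree this covers both $A+I$ and its symmetric normalization. For $S\subset V$, let $G^S$ be $G$ with the rows and columns in $S$ set to zero. The \emph{bulk edge} of the sequence is
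\begin{equation}\label{eq:rho}
\rho=\lim_{\alpha\downarrow0}\ \lim_{r\to\infty}\ \limsup_{n\to\infty}\ \min_{|S|\le\alpha n}\lambda_r(G_n^S).
\end{equation}
It is the spectral radius that remains after discarding a negligible fraction of the nodes and a bounded number of eigenvalues. The limit in $r$ is decreasing and the limit in $\alpha$ is increasing. Every row has squared norm at least $1/(\beta^2\Delta)$, so a trace computation gives $\rho\ge1/(\beta\sqrt\Delta)>0$.

\begin{thm}\label{thm:bulk}
Let $(G_n)$ be a local sequence with bulk edge $\rho$, and let $L\ge2$. For every sufficiently small $\eps>0$ there is $R_0$ such that, for all $R\ge R_0$,
$$
c\,\frac{R^2\rho^{2L}}{\eps^2}\ \le\ \limsup_{n\to\infty}m^*(G_n,R,\eps)\ \le\ C\,\frac{R^2\rho^{2L}}{\eps^2}.
$$
\end{thm}

The constants $c,C$ do not depend on the depth, the degrees or the outlying eigenvalues, although the thresholds for $\eps$ and $R$ do. The lower bound uses networks of width two and a ramp loss whose margin depends on the node. Our value of $R_0$ is a tower of exponentials. If only the top eigenvalue is discarded, the upper bound needs neither a threshold nor a degree bound.

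\begin{thm}\label{thm:finite}
Suppose that $G$ has an eigenvector with positive entries, as it does when its graph is connected.
\begin{enumerate}[(a)]
\item For all $R>0$,
$$
m^*(G,R,\eps)\le C\,\frac{1+\kappa^2R^2\lambda_2^{2L}}{\eps^2},\qquad
\kappa=\min\Big\{C^L,\ CL\sqrt{\log\big(L\log(e\lambda_1/\lambda_2)\big)}\Big\}.
$$
\item Let $\tau^2=\min_v(G^{2L})_{vv}$. If $R\tau\ge2^L$, $n\ge R^2\lambda_1^{2L}$ and $\eps\le c$, then
$$
m^*(G,R,\eps)\ge c\,4^{-L}R^2\tau^2/\eps^2 .
$$
This holds already for the ramp loss and features with $\|x_v\|_2=1$ for all $v$.
\end{enumerate}
\end{thm}

The learner behind these upper bounds does not minimize the empirical risk. The next theorem shows that no bound on the generalization gap over $\cF_R$ could give them.

\begin{thm}\label{thm:uc}
\begin{enumerate}[(a)]
\item Under the hypothesis of Theorem~\ref{thm:finite},
$$
\muc(G,R,\eps)\le C\big(1+C^LR^2\lambda_2^2\lambda_1^{2L-2}\big)/\eps^2 .
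$$
\item Fix $L\ge2$ and $\nu,\delta>0$. For infinitely many $q$ and every $m\le q^\nu$, there is a connected simple $q$-regular graph on which $G=A+I$ has $\lambda_2=O_{L,\nu,\delta}(\sqrt q)$, together with unit-norm features and deterministic labels $y\in\{\pm1\}^V$, such that the following hold for the ramp loss.
\begin{enumerate}[(i)]
\item If $R\ge2^Lq^{-L/2}$, then $y\in\cF_R$.
\item If $R\ge\sqrt m\,q^{-L+1/2+\delta}$ and the sample has size at most $m$, then with probability at least $0.9$ some $f\in\cF_R$ has empirical risk $0$ and risk $1$.
\end{enumerate}
\end{enumerate}
\end{thm}

On these graphs $\lambda_2^2\lambda_1^{2L-2}=O(q^{2L-1})$, while (ii) with $m=\lfloor R^2q^{2L-1-2\delta}\rfloor$ gives $\muc(G,R,1/2)>m$. So the exponent in (a) is optimal. At $R=2^Lq^{-L/2}$ the labels are realizable and $O(\eps^{-2})$ of them suffice by Theorem~\ref{thm:finite}. Yet an empirical risk minimizer can be no better than guessing after $q^{L-1-2\delta}$ labels.

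\section{Proofs}
We first reduce learning to the Gaussian width of the clipped class on the whole graph. We then bound this width layer by layer, modulo the outlying eigenvectors. The lower bounds on $m^*$ come from an information inequality. The construction for Theorem~\ref{thm:uc} is given last.

\medskip
\noindent{\bf Preliminaries.}
For nonnegative weights $\mu$ on $V$ and a bounded set $T\subset\R^n$, put
$$
\|h\|_\mu^2=\sum_v\mu_vh_v^2,\qquad \omega_\mu(T)=\E\sup_{t\in T}\sum_v\sqrt{\mu_v}\,g_vt_v ,
$$
where the $g_v$ are independent standard Gaussians. We call $\omega_\mu(T)$ the width of $T$, and $\sup_{t\in T}\|t\|_\mu$ its radius. For $\mu_v=1/n$ we write $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ and $\omega$. We use the following standard facts \citep{Tal14,Ver18}.
\begin{enumerate}[(W1)]
\item Width is additive under Minkowski sums and unchanged by taking convex hulls. If $0\in T$, the radius is at most $C$ times the width.
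\item If $\Phi$ is $a$-Lipschitz from $\|\cdot\|_\mu$ to $\|\cdot\|_{\mu'}$, then $\omega_{\mu'}(\Phi(T))\le a\,\omega_\mu(T)$ (Sudakov--Fernique).
\item A union of $N$ sets of width at most $b$ and radius at most $a$ has width at most $b+a\sqrt{2\log N}$ (Gaussian concentration).
\item $T$ has an $\eta$-net of size at most $\exp(C\omega_\mu(T)^2/\eta^2)$ (Sudakov).
\item Up to absolute factors, $\omega_\mu(T)$ equals $\inf\sup_{t\in T}\sum_{s\ge0}2^{s/2}\dist(t,T_s)$. The infimum is over sets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$ (majorizing measure theorem).
\end{enumerate}

Let $\cH_j$ be the class of depth $j$ with $R=1$. Thus $\cH_1=\{GXw:\|w\|_2\le1\}$ and $\cF_R=R\cH_L$. Writing $\pm T=T\cup(-T)$, we have
\begin{equation}\label{eq:rec}
\cH_{j+1}\subset G\conv\big(\pm\sigma(\cH_j)\big),\qquad G\cH_j\subset2\cH_{j+1}.
\end{equation}
The first inclusion is the usual peeling step. An output has the form $\sum_ta_tG\sigma(GH_{j-1}w_t)$, where $w_t$ are the columns of $W_j$. Now use homogeneity and $\sum_t|a_t|\|w_t\|_2\le\|a\|_2\|W_j\|_F$. For the second inclusion, replace the last weight $a$ by $(a,-a)$ and append the weight $(1,-1)^\top$. By \eqref{eq:rec}, $\cH_j$ has radius at most $\lambda_1^j$ in $\|\cdot\|_n$.

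The first lemma follows the method of \citet{BM25}. We include a proof because our hypotheses differ from theirs.

\begin{lem}\label{lem:learn}
Some learner satisfies $\E\,\cE(\hat f)-\inf_{\cF_R}\cE\le C\omega([\cF_R])/\sqrt m$ for all label distributions.
\end{lem}
\begin{proof}
Let $T=[\cF_R]$, take nearly optimal sets $T_s$ in (W5), and let $t^s$ be a point of $T_s$ nearest to $t$. Let $s_0$ be the least integer with $2^{s_0}\ge m$. For $1\le s\le s_0$, the variable $\xi=\ell(y,t^s_v)-\ell(y,t^{s-1}_v)$ satisfies $\E\xi^2\le b^2$, where $b=\|t^s-t^{s-1}\|_n$ is known to the learner.

Estimate $\E\xi$ by the sample mean of $[\xi]_a$ with $a=b\sqrt{m/2^s}$. The bias is at most $b\sqrt{2^s/m}$. By Bernstein's inequality, for $x\ge3$ the total error exceeds $Cxb\sqrt{2^s/m}$ with probability at most $2e^{-x2^s}$. There are at most $2^{2^{s+1}}$ pairs $(t^s,t^{s-1})$, so all these bounds hold together with probability at least $1-Ce^{-x}$.

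Let $\Psi(t)$ be the sum of the estimates over $s$. Since $|\cE(t)-\cE(t^{s_0})|\le\|t-t^{s_0}\|_n\le C\omega(T)/\sqrt m$, integration over $x$ gives
$$
\E\sup_{t\in T}\big|\Psi(t)-\cE(t)+\cE(t^0)\big|\le C\omega(T)/\sqrt m .
$$
The point $t^0$ does not depend on $t$, and $\Psi$ takes finitely many values. The learner outputs a minimizer of $\Psi$.
\end{proof}

The second lemma lets us adjoin one monotone parameter, however large its range.

\begin{lem}\label{lem:mono}
Let $\Phi_b:\cK\to\R^n$, $b\in\R$, be $1$-Lipschitz for $\|\cdot\|_\mu$. Suppose that $\|\Phi_b(h)\|_\mu\le a$ always, and that each coordinate of $\Phi_b(h)$ is monotone in $b$. Then $\omega_\mu\big(\bigcup_b\Phi_b(\cK)\big)\le C(\omega_\mu(\cK)+a)$.
\end{lem}
\begin{proof}
Ignore coordinates with $\mu_v=0$. Fix $h$ and put $F(b)=\|\Phi_b(h)-\Phi_{-\infty}(h)\|_\mu^2\in[0,4a^2]$. Monotonicity gives $\|\Phi_b(h)-\Phi_{b'}(h)\|_\mu^2\le|F(b)-F(b')|$. So for every $N$, the curve $\{\Phi_b(h)\}_b$ has a $(2a/\sqrt N)$-net of at most $N$ points.

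Take nearly optimal sets $T_s$ for $\cK$ in (W5). Let $T'_{s+1}$ be the union over $h\in T_s$ of these nets with $N=2^{2^s}$, and let $T_0'$ consist of any one point $\Phi_b(h)$. Then $|T'_{s+1}|\le2^{2^{s+1}}$ and $\dist(\Phi_b(h),T'_{s+1})\le\dist(h,T_s)+2a\,2^{-2^{s-1}}$. Apply (W5) again.
\end{proof}

\noindent{\bf Proofs of the upper bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Let $u$ be the positive eigenvector, with $\|u\|_n=1$. Its eigenvalue is $\lambda_1$. Let $\Pi$ be the projection onto $u^\perp$, so that $\|\Pi G\|_\op=\lambda_2$. Put
$$
\cK_j=\Pi\cH_j,\qquad \Phi_b(h)=\sigma(h+bu)-\sigma(b)u=\sigma(h+bu)-\sigma(bu).
$$
The maps $\Phi_b$ are $1$-Lipschitz in each coordinate. Each coordinate is monotone in $b$, and $|\Phi_b(h)|\le|h|$. By Lemma~\ref{lem:mono}, (W1) and (W3), for every $\mu$ and every bounded $\cK\ni0$,
\begin{equation}\label{eq:layer}
\omega_\mu(\cK^+)\le C\omega_\mu(\cK),\qquad\text{where }\cK^+=\conv\bigcup_b\pm\Phi_b(\cK).
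\end{equation}
By \eqref{eq:rec}, $\cK_{j+1}\subset\Pi G\,\cK_j^+$. The radius and the width of $\cK_1$ are at most $\|\Pi GX\|_F/\sqrt n\le\lambda_2$. Hence $\cK_j$ has radius at most $\lambda_2^j$, and $\omega(\cK_L)\le C^L\lambda_2^L$.

For the second value of $\kappa$, assume $\lambda_2>0$, fix $j<L$ and put $a=\lambda_2^j$. Write $f\in\cH_j$ as $h+bu$ with $h\in\cK_j$ and $|b|\le\lambda_1^j$. If $|b|\le a$, then $\sigma(f)\in\sigma(\cK_j+[-a,a]u)$. Otherwise $b=tb'$ with $1\le t\le1+1/L$ and $b'=\pm a(1+1/L)^i$ for an integer $i\ge0$. In that case $\sigma(f)=t\Phi_{b'}(h/t)+\sigma(b)u$, and $h/t\in\cK_j$.

So, modulo $u$, the set $\pm\sigma(\cH_j)$ lies in $(1+1/L)$ times the convex hull of $N\le CL^2\log(e\lambda_1/\lambda_2)$ sets. Each has width at most $\omega(\cK_j)+a$ and radius at most $2a$. By (W3),
$$
\omega(\cK_{j+1})\le(1+1/L)\,\lambda_2\big(\omega(\cK_j)+C\lambda_2^j\sqrt{\log N}\big).
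$$
Iterating, and combining with the first bound, gives $\omega(\cK_L)\le\kappa\lambda_2^L$.

Finally, Lemma~\ref{lem:mono} for the maps $h\mapsto[h+bu]$ on $R\cK_L$ gives $\omega([\cF_R])\le C(1+\kappa R\lambda_2^L)$. Lemma~\ref{lem:learn} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}(a)]
Keep the notation above. Let $\cK_1'=\cK_1$ and $\cK'_{j+1}=G(\cK_j')^+$, so that $\cH_j\subset\cK_j'+\R u$. Let $\mu_L$ be the empirical distribution of the sampled nodes, and define
$$
\mu_j(v)=\sum_i\mu_{j+1}(i)\frac{u_iG_{iv}}{\lambda_1u_v}.
$$
Then $\E\mu_j(v)=1/n$ for all $j$ and $v$. By Cauchy--Schwarz, $(Gh)_i^2\le\lambda_1u_i\sum_vG_{iv}h_v^2/u_v$, and hence $\|Gh\|_{\mu_{j+1}}\le\lambda_1\|h\|_{\mu_j}$. Now (W2), \eqref{eq:layer} and Jensen's inequality give
$$
\E\,\omega_{\mu_L}(\cK_L')\le(C\lambda_1)^{L-1}\,\E\Big(\sum_v\mu_1(v)\|(\Pi GX)_v\|_2^2\Big)^{1/2}\le(C\lambda_1)^{L-1}\lambda_2 .
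$$
Lemma~\ref{lem:mono} gives $\omega_{\mu_L}([\cF_R])\le C(1+R\,\omega_{\mu_L}(\cK'_L))$. By Gaussian symmetrization and contraction, $\E\sup_{\cF_R}|\cE-\cE_m|\le C(1+\E\,\omega_{\mu_L}([\cF_R]))/\sqrt m$.
\end{proof}

The ReLU preserves the line $\R u$, but it need not preserve the span of other outlying eigenvectors. We therefore let the discarded subspace grow from layer to layer.

\begin{lem}\label{lem:ess}
For all $r,L,\beta$ and $\delta>0$ there is $k$ such that $\omega([\cF_R])\le R(\lambda_r^L+\delta)+k$ for all $n$, $X$, $R$ and all filters with $\lambda_1\le\beta$.
\end{lem}
\begin{proof}
Call a quantity bounded if it is bounded in terms of $r,L,\beta,\delta$. Write $G=G_0+G_1$, where $G_0$ has rank less than $r$ and $\|G_1\|_\op=\lambda_r$. Let $\Pi_E$ be the projection onto $E^\perp$. We claim that for each $j\le L$ and $\delta>0$ there is a subspace $E$ of bounded dimension with
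\begin{equation}\label{eq:ess}
\omega(\Pi_E\cH_j)\le\lambda_r^j+\delta .
\end{equation}
For $j=1$, take $E=\range G_0$.

Assume \eqref{eq:ess}. The ball of radius $\beta^j$ in $E$ is covered by a bounded number $N$ of balls in $E$ of radius $\delta/\sqrt{1+\dim E}$. Each has width at most $\delta$. Therefore
\begin{equation}\label{eq:pieces}
\cH_j\text{ is a union of $N$ sets of width at most }\lambda_r^j+2\delta .
\end{equation}
By (W2), $T=\pm\sigma(\cH_j)$ is a union of $2N$ such sets. By (W3) its width is bounded. By (W4) it has a net of bounded size at scale $\eta=\delta/\sqrt{2\log2N}$.

We handle the convex hull by projecting out the span $E'$ of this net, a device used by \citet{BKP02}. The set $\Pi_{E'}T$ has radius at most $\eta$, so (W1)--(W3) give $\omega(\Pi_{E'}\conv T)\le\lambda_r^j+3\delta$. Put $E''=\range G_0+G_1E'$. Then $\Pi_{E''}G=\Pi_{E''}G_1\Pi_{E'}$, and \eqref{eq:rec} gives $\omega(\Pi_{E''}\cH_{j+1})\le\lambda_r^{j+1}+3\beta\delta$. Since $\delta$ was arbitrary, the claim follows.

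By \eqref{eq:pieces} with $j=L$, the set $[\cF_R]$ is a union of $N$ sets of width at most $R(\lambda_r^L+2\delta)$ and radius at most $1$. Apply (W3) and halve $\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bulk}]
Choose $\alpha>0$ with $2\alpha(\Delta+1)^L\le\eps/2$. By \eqref{eq:rho} there is $r$ such that, for all large $n$, some $S$ with $|S|\le\alpha n$ has $\lambda_r(G_n^S)\le(1+1/L)\rho$. Two networks with the same weights and with filters $G_n$ and $G_n^S$ agree at all nodes farther than $L$ from $S$. So their risks differ by at most $\eps/2$.

Use the learner of Lemma~\ref{lem:learn} for $G_n^S$. Lemma~\ref{lem:ess} with $\delta=\rho^L$ bounds its excess risk by $\eps/2+C(R\rho^L+k)/\sqrt m$. Take $R_0=(k+1)/\rho^L$.
\end{proof}

\noindent{\bf Proofs of the lower bounds on the sample complexity.}
Let $M$ be an $n\times n$ matrix and $\Gamma$ an $n\times d$ matrix of independent random signs. Let $w$ be uniform on the unit sphere of $\R^d$, independently of $\Gamma$. With $M_v$ the rows of $M$, put
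$$
z=\frac{M\Gamma w}{\sqrt d},\qquad s_v=\frac{\|M_v\|_2}{\sqrt d},\qquad a_v=\min(s_v,1),\qquad\bar a=\|a\|_n .
$$
Give node $v$ a label $(a_v,y)$ with $y=\pm1$, and use the admissible loss $1-y[t]_{a_v}$.

\begin{lem}\label{lem:low}
Suppose that $0<\|M\|_\op\le\bar a\sqrt n$. There are label distributions, depending on $(\Gamma,w)$, such that every learner that knows $\Gamma$ but not $w$ has
$$
\E\big(\cE(\hat f)-\cE(z)\big)\ge c\min\big(\bar a^2,\ \bar a\sqrt{d/m}\big).
$$
\end{lem}
\begin{proof}
Put $\eta_v=a_v[z_v/s_v]$, with the convention $0/0=0$. Let $y$ have mean $\theta\eta_v$ at $v$, where $0<\theta\le1$. Then $\cE(f)=1-\theta\langle\eta,[f]_a\rangle_n$.

If $s_v>0$, the variable $\xi=z_v/s_v$ has $\E\xi^2=1$ and $\E\xi^4\le3$. Since $\eta_v[z_v]_{a_v}\ge a_v^2\min(\xi^2,1)\ge a_v^2(\xi^2-\xi^4/4)$, we get $\E\langle\eta,[z]_a\rangle_n\ge\bar a^2/4$.

Let $\tilde M$ have rows $(a_v/s_v)M_v$, so that $\eta=[\tilde M\Gamma w/\sqrt d]_a$. For fixed $\Gamma$, the map $w\mapsto\eta$ is odd, and it is Lipschitz into $\|\cdot\|_n$ with constant $\Lambda=\|\tilde M\Gamma\|_\op/\sqrt{nd}$. Comparison with a Gaussian matrix and Chevet's inequality give
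$$
\E\Lambda\le C\big(\|\tilde M\|_F+\sqrt d\,\|\tilde M\|_\op\big)/\sqrt{nd}\le C\bar a .
$$
For each fixed $f$, concentration on the sphere shows that $\langle\eta,[f]_a\rangle_n$ is a centered subgaussian function of $w$, with variance proxy $\varsigma^2=C\Lambda^2\bar a^2/d$.

Given $\Gamma$, comparison with unbiased labels bounds the mutual information $I$ between $w$ and the sample by $m\theta^2\bar a^2$. The Donsker--Varadhan inequality, as in \citet{XR17}, gives $\E(\langle\eta,[\hat f]_a\rangle_n\mid\Gamma)\le\sqrt{2\varsigma^2I}$. Altogether,
$$
\E\big(\cE(\hat f)-\cE(z)\big)\ge\theta\bar a^2\Big(\frac14-C\theta\bar a\sqrt{m/d}\Big).
$$
Take $\theta=\min\{1,\sqrt{d/m}/(8C\bar a)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
Let $R'=R/2^{L-1}$, $d=\lfloor R'^2\tau^2\rfloor$, $X=\Gamma/\sqrt d$ and $M=R'G^L$. Then $a_v=1$ for all $v$ and $\|M\|_\op\le\sqrt n$. By \eqref{eq:rec}, $z=R'G^LXw\in\cF_R$. At $m=m^*$, Lemma~\ref{lem:low} gives $c\min(1,\sqrt{d/m})\le\eps$, which proves the claim.
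\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bulk}]
Put $\rho'=(1-1/L)\rho$, so that $\rho'^L\ge\rho^L/4$. By \eqref{eq:rho} there is $\alpha>0$ with the following property. For every $r$, infinitely many $G=G_n$ satisfy $\lambda_r(G^S)\ge\rho'$ for all $|S|\le\alpha n$. Fix such a $G$, with $r$ to be chosen. Constants in $O(\cdot)$ below depend only on $\alpha,\beta,\Delta,L$.

\emph{Step 1: a feature covariance.} Let $\mathcal C$ be the compact convex set of matrices $K\succeq0$ with
$$
\tr K=n,\qquad\|K\|_\op\le n/r,\qquad\tr(G^2K)\ge n\rho'^2 .
$$
Given a probability vector $p$, the set $S=\{v:p_v>1/(\alpha n)\}$ has at most $\alpha n$ elements. The $r$ leading orthonormal eigenvectors $x$ of $G^S$ vanish on $S$ and satisfy $\|Gx\|_2\ge\|G^Sx\|_2\ge\rho'$. So $n/r$ times the projection onto their span is a matrix $K\in\mathcal C$ with $\sum_vp_vK_{vv}\le1/\alpha$.

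By the minimax theorem, a single $K\in\mathcal C$ has $K_{vv}\le1/\alpha$ for all $v$. The bound on the row sums, and Jensen's inequality on the spectrum of $G$, then give
\begin{equation}\label{eq:K}
(G^jKG^j)_{vv}\le\beta^{2j}/\alpha,\qquad\tr(G^{2L}K)\ge n\rho'^{2L}.
\end{equation}

\emph{Step 2: the parameters.} Put $R'=R/6$, $M=R'G^LK^{1/2}$ and $d=\lceil R'^2\beta^{2L}/\alpha\rceil$. By \eqref{eq:K}, $s_v\le1$ for all $v$ and $d\bar a^2\ge R'^2\rho'^{2L}$. For large $R$ this gives $\bar a^2\ge a_0$, where $a_0=\alpha(\rho'/\beta)^{2L}/2$. Choose $r\ge R'^2\beta^{2L}/a_0$. Then $\|M\|_\op^2\le n\bar a^2$, so Lemma~\ref{lem:low} applies.

\emph{Step 3: a network close to $z$.} Using \eqref{eq:rec} would lose a factor $2^L$. Instead we add a small positive signal that keeps the ReLUs in their linear range. Let $X=\frac12(K^{1/2}\Gamma/\sqrt d,\ \one)$. The quantity $\|K^{1/2}\Gamma\|_F^2/d$ is an average of $d$ independent variables with mean $n$ and variance at most $2n^2$. So $X$ is admissible with probability $1-O(1/d)$.

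With $b=L^{-1/2}$, take
$$
W_1=\begin{pmatrix}w&0\\ b^L&b\end{pmatrix},\qquad
W_j=\begin{pmatrix}1&0\\0&b\end{pmatrix}\quad(1<j<L),\qquad
W_L=2R'\begin{pmatrix}1\\-b\end{pmatrix}.
$$
The product of the norms is at most $2R'(1+2/L)^{L/2}\le R$. Let $f$ be the output, and put $h=K^{1/2}\Gamma w/\sqrt d$. Without the ReLUs, the two channels in layer $j$ would be $\frac12G^j(h+b^L\one)$ and $\frac12b^jG^j\one$, and the output would be $R'G^Lh=z$.

We have $(G^j\one)_v\ge\beta^{-j}$, and $\E(G^jh)_v^2=O(1/d)$ by \eqref{eq:K}. So each entry of these channels is negative with probability $O(1/d)$. The output at a node depends on $O(1)$ entries. Hence $\Pr(f_v\ne z_v)=O(1/d)$ for every $v$.

\emph{Step 4: conclusion.} Let $m=m^*(G,R,\eps)$. For admissible $X$ use the corresponding learner, and otherwise output $0$. By Step 3, $\E(\cE(\hat f)-\cE(z))\le\eps+O(1/d)\le2\eps$ for large $R$. Lemma~\ref{lem:low} gives $c\min(a_0,R'\rho'^L/\sqrt m)\le2\eps$. For $\eps<ca_0/2$ this is the required bound, and it holds for infinitely many $n$.
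\end{proof}

\noindent{\bf Proof of the lower bound for uniform convergence.}
We use an expander whose balls are parametrized by polynomials of low degree. A polynomial with only slightly more than $m$ coefficients can then vanish on $m$ entire balls. A single hidden layer can test for its zeros with weight norm only slightly more than $\sqrt m$.

\begin{proof}[Proof of Theorem~\ref{thm:uc}(b)]
Let $p$ be a large prime, $s=\lfloor\sqrt p\rfloor$ and $q=2(p-1)+2s$. Put
$$
\eta=\frac{\min(\delta,1)}{L+10},\qquad d=\lceil p^\eta\rceil,\qquad J=\lceil2(\nu+L)\rceil .
$$
Let $k$ be the least integer with $d^k\ge md^L$, and let $D=Jk+1$. Constants in $O(\cdot)$ depend only on $L,\nu,\delta$. In particular $k,D=O(1)$.

\emph{Step 1: the graph.} Let $\gamma(t)=(t,t^3,\dots,t^{2D-1})$. Take the Cayley graph of $\F_p^D\times\mathbb Z_2$ with two kinds of generators. The long generators are $(\gamma(t),\iota)$ for $t\ne0$ and $\iota\in\mathbb Z_2$. The short generators are $((i,0,\dots,0),0)$ for $1\le|i|\le s$. They form a symmetric set of $q$ distinct nonzero elements.

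The eigenvalues of $G$ are character sums. The identity and the short generators contribute at most $2s+1$ in absolute value. For a character that is nontrivial on $\mathbb Z_2$, the long generators cancel. For any other nontrivial character they contribute $O(\sqrt p)$. This follows from the bound of \citet{Weil48}, $|\sum_{t\in\F_p}e^{2\pi\mathrm iP(t)/p}|\le(\deg P-1)\sqrt p$ for $1\le\deg P<p$. So $\lambda_2=O(\sqrt q)$, and the graph is connected.

Write a node as $v=(z_0,z^{(1)},\dots,z^{(J)},\iota)$, with $z_0\in\F_p$ and blocks $z^{(b)}\in\F_p^k$. Its label is $y_v=(-1)^\iota$. By a ball we mean a ball of radius $L-1$.

\emph{Step 2: polynomials that separate the sample.} On the ball around $v$, block $b$ takes values of the form $z^{(b)}+\sum_{i=1}^{L-1}\gamma^{(b)}(t_i)$ with $t_i\in\F_p$, where $\gamma^{(b)}$ is block $b$ of $\gamma$. Substitute this into a polynomial in $k$ variables of degree less than $d$ in each. The result has at most $(2Dkd)^{L-1}$ coefficients as a polynomial in the $t_i$. For large $p$ we have $m(2Dkd)^{L-1}<d^k$. So for each $b$ there is a nonzero such polynomial $F_b$ that vanishes on block $b$ of all balls around positive sample nodes. Choose it as a function of the positive sample nodes alone.

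The set $Z=\{v:F_b(z^{(b)})=0\text{ for all }b\}$ contains all these balls. By the Schwartz--Zippel lemma, its density is at most $(kd/p)^J\le p^{-J/2}$. Given the labels and the positive sample nodes, the $\F_p^D$-parts of the negative sample nodes are uniform. So the probability that a ball around one of them meets $Z$ is at most $m(q+1)^{L-1}p^{-J/2}=O(1/p)$. Assume from now on that this does not happen.

\emph{Step 3: evaluation by table lookup.} This step adapts \citet{KU11}. Let $\mathcal P$ consist of the first $\lceil(kd+1)\log_2p\rceil$ primes, and let $Q\ge p^{kd+1}$ be their product. These primes are $O(d\log^2p)$, hence less than $p$.

Let $F$ be any polynomial over $\F_p$ in $k$ variables of degree less than $d$ in each. Lift the coefficients of $QF$, and the coordinates of $z\in\F_p^k$, to $\{0,\dots,p-1\}$. The resulting integer value $\tilde F(z)$ lies in $[0,Q)$. For $\pi\in\mathcal P$, let $a_\pi\in\{0,\dots,\pi-1\}$ be congruent to $\tilde F(z)(Q/\pi)^{-1}$ modulo $\pi$. It depends on $z$ only through $z\bmod\pi$. By the Chinese remainder theorem, $\sum_\pi a_\pi Q/\pi=\tilde F(z)+iQ$ for an integer $0\le i<|\mathcal P|$. Reducing modulo $p$ and dividing by $Q$ gives
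\begin{equation}\label{eq:crt}
\sum_{\pi\in\mathcal P}a_\pi\pi^{-1}\equiv F(z)+i\pmod p .
\end{equation}

Let $\psi_v\in\{0,1\}^B$ concatenate the one-hot encodings of $z^{(b)}\bmod\pi$ over all $b$ and $\pi$. It does not depend on the sample. For large $p$ it has $N=J|\mathcal P|\le d^2$ ones, and its length is
$$
B=J\sum_\pi\pi^k\le d^{k+2}\le md^{L+3}.
$$
For $e\in\F_p^J$, apply \eqref{eq:crt} to each $e_bF_b$, and tabulate the numbers $(a_\pi\pi^{-1}\bmod p)/p$. This gives $w_e\in[0,1)^B$ such that, for every $v$,
\begin{equation}\label{eq:phase}
\langle w_e,\psi_v\rangle\ \text{ is within $N/p$ of }\ \frac1p\sum_be_bF_b(z^{(b)})\ \text{ modulo }1 .
\end{equation}

\emph{Step 4: the features.} Put $x_v=2^{-1/2}y_v\,(1,\psi_v/\sqrt N)$, a unit vector. Short generators preserve $x_v$, and long generators cancel in pairs. So $GX=(2s+1)X$. The first column of $X$ is $y/\sqrt2$, and $2s+1\ge\sqrt q$. Hence (i) follows from \eqref{eq:rec}.

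\emph{Step 5: the network.} Let $\phi(t)=1-4\dist(t,\mathbb Z)$, and define
$$
h_v=p^{-J}\sum_{e\in\F_p^J}\phi(\langle w_e,\psi_v\rangle)-\tfrac12 .
$$
For $v\in Z$, the sum $\sum_be_bF_b(z^{(b)})$ is zero. For $v\notin Z$ it is uniform on $\F_p$ as $e$ varies, and $\phi$ has mean $O(1/p)$ on the multiples of $1/p$. By \eqref{eq:phase}, $h_v\ge1/4$ on $Z$ and $h_v\le-1/4$ off $Z$.

On $[0,N]$ we can write $\phi(t)-\frac12=\sum_{i=0}^{2N}c_i|t-i/2|$ with $\sum_i|c_i|=O(N)$. Indeed, the interior coefficients are $\pm4$, and the affine remainder is $O(N^2)$ at both endpoints, so $c_0,c_{2N}=O(N)$. Moreover,
$$
\big|\langle w_e,\psi_v\rangle-i/2\big|=\frac{\sqrt2}{2s+1}\,\big|\big\langle(GX)_v,\ (-i/2,\sqrt Nw_e)\big\rangle\big| ,
$$
and the weight vector on the right has norm at most $\sqrt{2NB}$. Since $|t|=\sigma(t)+\sigma(-t)$, we obtain $h=\sum_ta_t\sigma(GXw_t)$ with
$$
\sum_t|a_t|\,\|w_t\|_2=O\big(N^{3/2}\sqrt{B/q}\big).
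$$
Rescale each unit so that $|a_t|=\|w_t\|_2$. This sum is then the product of the two Frobenius norms of a depth-two network with output $Gh$. By \eqref{eq:rec}, the vector $f=4(q+1)^{-(L-1)}G^{L-1}h$ is the output of a depth-$L$ network with norm product
$$
O\big(\sqrt m\,d^{(L+9)/2}q^{-L+1/2}\big)\le\sqrt m\,q^{-L+1/2+\delta}.
$$

The value $f_v$ is a weighted average of $4h$ over the ball around $v$. By Step 2, $y_vf_v\ge1$ at every sample node, so the empirical risk is $0$. But $f_v$ does not depend on $\iota$, so $\cE(f)=1-\langle y,[f]\rangle_n=1$.
\end{proof}

\section{Specific Examples}

{\bf Unnormalized Graph Filters:} Let $G=A+I$ on $q$-regular graphs, so that $\lambda_1=q+1$. By Serre's theorem, a positive fraction of the eigenvalues of $A$ exceed any fixed number below $2\sqrt{q-1}$ \citep[see][]{HLW06}. Since $G-G^S$ has rank at most $2|S|$, every such sequence has $\rho\ge1+2\sqrt{q-1}$. Equality holds when $\lambda_2\to1+2\sqrt{q-1}$, which is the typical behavior of random regular graphs \citep{Fr08}. In the regime of Theorem~\ref{thm:bulk}, these graphs therefore need the fewest labels among all $q$-regular graphs, namely
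$$
m^*\asymp R^2\big(1+2\sqrt{q-1}\big)^{2L}/\eps^2 .
$$
A bounded number of further outliers, such as those produced by communities, does not change this. On discrete tori $\rho=q+1$, so there the largest eigenvalue does give the right answer.

For fixed depth and $\lambda_2=O(\sqrt q)$, the three measures compare as follows, in units of $R^2/\eps^2$ and in the ranges covered by our theorems.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & depth $L$ & one hidden layer\\
\midrule
Labels required by the Rademacher complexity of $\cF_R$ & $q^{2L}$ & $q^4$\\
Uniform convergence on the worst expander (up to $q^{\delta}$) & $q^{2L-1}$ & $q^3$\\
Sample complexity on every expander & $q^{L}$ & $q^2$\\
\bottomrule
\end{tabular}
\end{center}
The first row is the lower bound from constant features, as in \citet{Lv21}. The upper bound in that paper corresponds to $q^5$.

Next take an Erd\H os--R\'enyi graph with mean degree $q=C\log n$. With high probability it is connected, all degrees lie between $q/2$ and $2q$, and $\lambda_2=O(\sqrt q)$ \citep{FO05}. Jensen's inequality gives $(G^{2L})_{vv}\ge((G^2)_{vv})^L\ge(q/2)^L$. For fixed $R$ and $L$ and large $n$, Theorem~\ref{thm:finite} thus gives $m^*\asymp_LR^2(\log n)^L/\eps^2$. With one hidden layer, the optimal excess risk is of order $\log n/\sqrt m$, and the generalization gap is $O(\log^{3/2}n/\sqrt m)$. The bound of \citet{Lv21} is $O(\log^{5/2}n/\sqrt m)$.

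{\bf Normalized Graph Filters:} Let $G=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the degree matrix of $A+I$. Here $\lambda_1=1$ for every graph, so the largest eigenvalue cannot distinguish one graph from another. If $\|W_j\|_F\le s$ in every layer, Theorem~\ref{thm:finite} gives
$$
m^*\le C\big(1+\kappa^2(s\lambda_2)^{2L}\big)/\eps^2
$$
for any degree distribution, with $\kappa$ nearly linear in $L$. So the eigenvalue that sets the rate of over-smoothing also reduces the number of labels, exponentially in the depth.

\section{Conclusions and Future Work}
The sample complexity of norm-bounded ReLU GCNs is governed by the bulk edge of the filter, at every depth and on heterogeneous graphs. The largest eigenvalue still matters for uniform convergence, even on expanders, so the best learner can need far fewer labels than any generalization gap bound for the class would suggest.

Three questions remain. Our learner is not computationally efficient, and it would be useful to know whether a practical regularizer gives the same gain. The threshold $R_0$ in Theorem~\ref{thm:bulk} is very large, and the true sample complexity below it is unknown when there are several outliers. Finally, the expanders in Theorem~\ref{thm:uc} are algebraic. On random regular graphs, our results place $\muc$ only between the scales $q^L$ and $q^{2L-1}$.

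\begin{thebibliography}{99}
\bibitem[Bartl and Mendelson(2025)]{BM25} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem[Benedek and Itai(1991)]{BI91} G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.} 86, 1991.
\bibitem[Bousquet et~al.(2002)]{BKP02} O.~Bousquet, V.~Koltchinskii and D.~Panchenko. Some local measures of complexity of convex hulls and generalization bounds. \emph{COLT}, 2002.
\bibitem[Chen et~al.(2026)]{Chen26} J.~Chen, C.~Donnat, O.~Klopp and J.~Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
\bibitem[Esser et~al.(2021)]{Esser21} P.~Esser, L.~C.~Vankadara and D.~Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. \emph{NeurIPS}, 2021.
\bibitem[Feige and Ofek(2005)]{FO05} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.
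\bibitem[Friedman(2008)]{Fr08} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem[Golowich et~al.(2018)]{GRS18} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Hoory et~al.(2006)]{HLW06} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem[Kedlaya and Umans(2011)]{KU11} K.~Kedlaya and C.~Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.} 40, 2011.
\bibitem[Kipf and Welling(2017)]{KW17} T.~Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem[Lv(2021)]{Lv21} S.~Lv. Generalization bounds for graph convolutional neural networks via Rademacher complexity. arXiv:2102.10234, 2021.
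\bibitem[Martirosyan et~al.(2026)]{Mart26} V.~Martirosyan, D.~Malitesta, H.~Talbot, J.~Giraldo and F.~Malliaros. Generalization bounds for spectral GNNs via Fourier domain analysis. \emph{AISTATS}, 2026. arXiv:2604.00918.
\bibitem[Nagarajan and Kolter(2019)]{NK19} V.~Nagarajan and J.~Z.~Kolter. Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}, 2019.
\bibitem[Neyshabur et~al.(2015)]{NTS15} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Oono and Suzuki(2020a)]{OS20a} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem[Oono and Suzuki(2020b)]{OS20b} K.~Oono and T.~Suzuki. Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks. \emph{NeurIPS}, 2020.
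\bibitem[Talagrand(2014)]{Tal14} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[Tang and Liu(2023)]{TL23} H.~Tang and Y.~Liu. Towards understanding the generalization of graph neural networks. arXiv:2305.08048, 2023.
\bibitem[Verma and Zhang(2019)]{VZ19} S.~Verma and Z.-L.~Zhang. Stability and generalization of graph convolutional neural networks. \emph{KDD}, 2019.
\bibitem[Vershynin(2018)]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Weil(1948)]{Weil48} A.~Weil. On some exponential sums. \emph{Proc. Natl. Acad. Sci. USA} 34, 1948.
\bibitem[Xu and Raginsky(2017)]{XR17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Yang et~al.(2024)]{Yang24} G.~Yang, M.~Li, H.~Feng and X.~Zhuang. Deeper insights into deep graph convolutional networks: stability and generalization. arXiv:2410.08473, 2024.
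\end{thebibliography}

\end{document}
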